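# A Sharp Threshold Between Convergence and Escape in Planar Three-Robot Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the formation acquisition and extremum seeking law of Skobeleva, Fidan, Ugrinovskii and Petersen converges globally on strongly log-concave fields. The field is $f=e^{-q}$ with $\mu I\preceq\nabla^2q\preceq LI$ and $\kappa=L/\mu$. The gains are scalar, and the three robots are assumed never to become collinear. Let $\theta$ be the largest angle of the target triangle and $h$ its circumradius. The robots are proven to come to rest on every such field, from every initial position, if and only if
$$\theta\le\frac\pi2\qquad\text{or}\qquad \kappa\le\frac{1+\sin\theta}{1-\sin\theta}.$$
Otherwise there is a Gaussian field on which an open half-plane of initial positions escapes to infinity, whatever the gains and however small the formation. At rest, the circumcenter is within $(\kappa-1)h$ of the source, and this bound is tight to within a factor of four for every triangle.

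## I. Introduction

A robot formation can locate a signal source by estimating the field gradient from simultaneous readings. Least-squares estimates are used in [2], and weighted sums over a circular formation in [3]. The scheme of Skobeleva, Fidan, Ugrinovskii and Petersen [1] uses only three robots, which follow the gradient of the affine function interpolating their readings while they acquire a prescribed triangle.

The guarantee in [1] is an ultimate error bound, conditional on a linear matrix inequality (LMI). The simulations there use sums of Gaussians and suggest that much less than global concavity is needed. The LMI, however, forces strong concavity on the whole plane (Remark 1), so it does not cover even one Gaussian.

Later work on related laws has not closed this gap. Michael et al. [4] allow moving sources and general formations under a Polyak–Łojasiewicz inequality. That inequality implies quadratic growth and thus excludes bounded signals. Acuaviva et al. [5] allow bounded signals and any non-degenerate swarm. Their guarantee is arrival in a neighborhood of the source, for a swarm that is small relative to gradient bounds on an annulus containing its initial position. For a Gaussian, the permitted size tends to zero as the initial distance grows.

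We ask how far the guarantee of [1] can be extended for a formation of fixed size. For strongly log-concave fields with bounded logarithmic Hessian, and runs that avoid collinearity, we (i) find the exact condition on shape and anisotropy for global convergence to rest, (ii) show that Gaussian fields cause escape to infinity as soon as it fails, and (iii) determine the worst-case final error to within a factor of four. To our knowledge, neither the threshold nor the escape was previously known.

Several tools come from other subjects. Non-obtuse simplices are classical in discrete maximum principles [6]. Dulac multipliers are standard for planar Lotka–Volterra systems [7], to which the law reduces on a Gaussian. Our boundedness proof uses fluid limits as in queueing theory [8], together with a maximum-payoff function as in best-response dynamics [9]. Lemma 4 is a variant of the Benaïm–Hirsch theorem on area-decreasing flows [10], and the error bound uses the multiplier argument for trust-region problems [11]. Everything we need from these sources is proved below.

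Section II states the problem, Section III contains the results, and Section IV gives examples. Section V concludes. The longer proofs are in the Appendix.

## II. Problem Definition

Three robots move according to $\dot x_i=v_i\in\mathbb R^2$, $i\in\{0,1,2\}$. With target offsets $r_1^*,r_2^*$ and gains $k_0,k_1,k_2>0$, the law of [1] is
$$v_0=k_0\hat g,\qquad v_i=k_0\hat g-k_i(x_i-x_0-r_i^*),\quad i\in\{1,2\},\tag{1}$$
where
$$\hat g=R(t)^{-1}\begin{bmatrix}f(x_1)-f(x_0)\\ f(x_2)-f(x_0)\end{bmatrix},\qquad R(t)=\begin{bmatrix}(x_1-x_0)^T\\ (x_2-x_0)^T\end{bmatrix}.$$
The offsets $x_i-x_0$ converge exponentially to $r_i^*$, independently of the field and of $x_0(0)$. The target triangle is non-degenerate, with largest angle $\theta$ and circumradius $h$.

**Assumption 1.** The field is $f=e^{-q}$, where $q$ is $C^2$ and $\mu I\preceq\nabla^2q\preceq LI$ for some $0<\mu\le L$.

We denote this class by $\mathcal F(\mu,L)$, the maximizer of $f$ by $x^*$, and put $\kappa=L/\mu$. The field is *Gaussian* if $\nabla^2q$ is a constant matrix $Q$. Gaussians satisfy all the standing field assumptions of [1].

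**Assumption 2.** The initial offsets are such that $R(t)$ is invertible for all $t\ge0$.

This is needed for (1) to be defined. It holds if the robots start in formation, and other sufficient conditions are given in [1, Sec. III-C]. A *run* is a solution of (1) satisfying Assumption 2.

**Problem 1.** Find all triangles and all $\mu,L$ for which every run on every $f\in\mathcal F(\mu,L)$ converges, and find the worst-case final error.

**Remark 1.** In [1], $G_H$ is a global bound on $\|\nabla^2f(x)-\nabla^2f(x')\|$. In the notation of that paper, the LMI contains the block
$$\begin{bmatrix}PA+A^TP+\tau\alpha_1^2BB^T+\lambda P&PB\\B^TP&-\tau I\end{bmatrix}\prec0,$$
where $P\succ0$, $\lambda>0$, $\alpha_1=2k_0G_H$, $B^TB=I$ and $AB=k_0B\nabla^2f(x^*)$. Let $u$ be a unit eigenvector of $-\nabla^2f(x^*)$ with eigenvalue $\sigma$. Testing with $(Bu,\alpha_1u)$ gives
$$(2\alpha_1+\lambda-2k_0\sigma)\,u^TB^TPBu<0,$$
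so $\sigma>2G_H$. Hence $f$ is strongly concave on $\mathbb R^2$. With a global $G_H$, the LMI therefore holds for no nonnegative field.

## III. Convergence and Escape

### A. Geometry of the Gradient Estimate

The vector $\hat g$ is the gradient of an affine interpolant, so it does not depend on the labels of the robots. For the analysis, give the label $0$ to a vertex with angle $\theta$. Let $r_1,r_2$ be the target edges leaving that vertex, and let $r_0=0$. Define $n_0,n_1,n_2$ by
$$r_i^Tn_j=\delta_{ij}\quad(i,j\in\{1,2\}),\qquad n_0=-n_1-n_2 .$$
Then $n_i$ points along the altitude toward vertex $i$, and every vector satisfies $p=\sum_i(r_i^Tp)n_i$. For $i\ne j$, we have $n_i^Tn_j>0$ exactly when the angle at the third vertex is obtuse.

For a positive definite matrix $H$, put
$$a_{ij}(H)=r_i^THn_j,\qquad i,j\in\{1,2\}.$$
The matrix $(a_{ij})$ is similar to $H$. Moreover,
$$a_{11}\|r_1\|^2+a_{12}\,r_1^Tr_2=r_1^THr_1>0,\tag{2}$$
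and the same holds with the indices exchanged.

We call $H$ **compatible** with the triangle if either $\theta\le\pi/2$, or both $a_{11}(H)\ge0$ and $a_{22}(H)\ge0$. This does not depend on the size of the triangle. The compatible matrices with $\mu I\preceq H\preceq LI$ form a compact convex set $\mathcal K$.

### B. Reduction to a Planar System

Rescale time so that $k_0=1$. Let $x(t)$ be the position of the lead robot plus the target offset from that robot to vertex $0$. Define
$$f_i(x)=f(x+r_i),\qquad g(x)=\sum_{i=0}^2f_i(x)\,n_i .$$

**Lemma 1.** Under Assumptions 1 and 2, the run exists for all $t\geq0$ and
$$\dot x=g(x)+e(t),\qquad \|e(t)\|\le Ce^{-\gamma t},\tag{3}$$
where $e$ is continuous and $C,\gamma>0$ do not depend on $x(0)$.

*Proof.* The function $f$ and its gradient are bounded. The offsets converge exponentially. So does $R(t)^{-1}$, since $R(t)$ and its limit are invertible. Hence $\hat g$ is bounded and $\hat g-g(x)$ decays exponentially, uniformly in $x$. ∎

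The zeros of $g$ are the positions at which the three readings agree. For $i\in\{1,2\}$, let
$$y_i=\log(f_i/f_0),\qquad u_i=e^{y_i}-1>-1,\qquad H_i(x)=\int_0^1\nabla^2q(x+sr_i)\,ds .$$
Then $g=f_0(u_1n_1+u_2n_2)$ and $\nabla y_i=-H_ir_i$. Along (3),
$$\dot y_i=-f_0\big(a_{i1}(H_i)u_1+a_{i2}(H_i)u_2\big)-r_i^TH_ie.\tag{4}$$

### C. Convergence Analysis

The field $f$ is not concave, and $g$ can have positive divergence. A multiplier built from the readings corrects this.

**Lemma 2.** Under Assumption 1, if $\nabla^2q(x)\in\mathcal K$ for all $x$, there is a positive $C^1$ function $\beta$ with $\operatorname{div}(\beta g)<0$ on $\mathbb R^2$.

*Proof.* If $\theta\ge\pi/2$, take $\beta=1/f_0$. Then
$$\operatorname{div}(\beta g)=-e^{y_1}a_{11}(H_1)-e^{y_2}a_{22}(H_2).$$
The functions $a_{ii}(\nabla^2q)$ are continuous and nonnegative. For a right triangle this holds because $n_i=r_i/\|r_i\|^2$. Their sum at $x$ is $\operatorname{tr}\nabla^2q(x)>0$. Both averages $H_i$ are over segments starting at $x$, so at least one $a_{ii}(H_i)$ is positive.

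If $\theta<\pi/2$, the orthocenter $o$ is interior to the triangle. Thus $n_i=b_i(r_i-o)$ with $b_i>0$. Take $\beta=1/\sum_ib_if_i$, and put $\pi_i=\beta b_if_i$ and $p_i=\nabla q(x+r_i)$. Then
$$\beta g=\sum_i\pi_i(r_i-o),\qquad \nabla\pi_i=-\pi_i\Big(p_i-\sum_j\pi_jp_j\Big).$$
Strong convexity of $q$ now gives
$$\operatorname{div}(\beta g)=-\sum_{i<j}\pi_i\pi_j\,(r_i-r_j)^T(p_i-p_j)<0.\qquad∎$$

The next two lemmas are proved in the Appendix.

**Lemma 3.** Under Assumption 1, if $\nabla^2q(x)\in\mathcal K$ for all $x$, every solution of (3) is bounded.

**Lemma 4.** Let $g$ be any $C^1$ planar vector field with $\operatorname{div}(\beta g)<0$ for some positive $C^1$ function $\beta$. Then every bounded solution of (3) converges to a zero of $g$.

**Theorem 1.** Suppose that $f\in\mathcal F(\mu,L)$ and that $\nabla^2q(x)$ is compatible for every $x$. Then, for all positive gains, every run converges to a translate of the target triangle at which the three readings agree. The circumcenter $x_c$ of that translate and the limiting positions satisfy
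$$\|x_c-x^*\|\le(\kappa-1)h,\qquad \|x_i(\infty)-x^*\|\le\kappa h.\tag{5}$$

*Proof.* Convergence follows from Lemmas 1–4. In the limit, $q$ takes one value at three points of the circumcircle. By Rolle's theorem, its restriction to that circle has at least three critical points. At each of them, $\nabla q(z)=\lambda(z-x_c)$ for some $\lambda$.

If $\lambda<\mu$, the function $q-\frac\lambda2\|\cdot-x_c\|^2$ is strictly convex and stationary at $z$. Then $z$ is the unique minimizer of $q$ on the circle. Likewise, if $\lambda>L$, then $z$ is the unique maximizer. Some critical point therefore has $\lambda\in[\mu,L]$.

At that point, write $\nabla q(z)=H(z-x^*)$ with $\mu I\preceq H\preceq LI$. Then
$$x^*-x_c=(I-\lambda H^{-1})(z-x_c).$$
The eigenvalues of $I-\lambda H^{-1}$ lie in $[1-\kappa,\,1-1/\kappa]$, which proves (5). ∎

### D. Escape and the Exact Threshold

**Theorem 2.** Let $f$ be a Gaussian whose matrix $Q$ is not compatible. For all positive gains and all initial offsets satisfying Assumption 2, there is an open half-plane of initial positions of the lead robot from which $\|x_i(t)\|\to\infty$ for every $i$.

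*Proof.* The triangle is obtuse, and we may assume $a_{11}=a_{11}(Q)<0$. Since $r_1^Tr_2<0$, (2) gives $a_{12}<0$. Put $\bar y=\log(1+a_{12}/a_{11})$. On the half-plane $\{y_1\ge\bar y\}$, the first term of (4) satisfies
$$f_0\big(|a_{11}|u_1+|a_{12}|u_2\big)\ \ge\ f_0|a_{12}|(1+u_2)\ =\ |a_{12}|f_2>0.\tag{6}$$

The function $y_1$ is affine and nonconstant. Choose $x(0)$ in the open half-plane
$$y_1>\bar y+\|Qr_1\|\,C/\gamma,$$
with $C,\gamma$ from Lemma 1. By (4) and (6), $y_1>\bar y$ for all time.

Suppose that $x$ returns to a bounded set at arbitrarily large times. Its speed is bounded, so it spends infinite total time in a larger bounded set. There $f_2$ is bounded away from zero. Integrating (4) gives $y_1\to\infty$, hence $\|x\|\to\infty$, a contradiction. ∎

Together, the two theorems show that Gaussians are the worst fields. If the law converges globally on the Gaussian with matrix $\nabla^2q(x)$ for each $x$, then it converges globally on $e^{-q}$. They also settle the first part of Problem 1.

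**Corollary 1.** Fix the triangle, the gains and $0<\mu\le L$. The following are equivalent:

1. every run converges, on every field in $\mathcal F(\mu,L)$;
2. every run is bounded, on every Gaussian in $\mathcal F(\mu,L)$;
3. $\theta\le\pi/2$, or $\kappa\le\kappa^*(\theta):=\dfrac{1+\sin\theta}{1-\sin\theta}$.

*Proof.* By Theorems 1 and 2, it suffices to show that condition 3 holds exactly when every $H$ with $\mu I\preceq H\preceq LI$ is compatible. Let $\theta>\pi/2$, and write $H=\frac{L+\mu}2I+E$ with $\|E\|\le\frac{L-\mu}2$. Since $r_i^Tn_i=1$ and $\|r_i\|\|n_i\|=1/\sin\theta$,
$$a_{ii}(H)\ \ge\ \frac{L+\mu}2-\frac{L-\mu}{2\sin\theta}.$$
Equality holds when $E$ is $-\frac{L-\mu}2$ times the reflection exchanging the directions of $r_i$ and $n_i$. The right side is nonnegative exactly when $\kappa\le\kappa^*(\theta)$. ∎

**Remark 2.** If the robots start in formation, multiplying $\hat g$ by a positive function of position does not change their paths. Normalizing the speed therefore does not prevent escape.

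A matrix gain does prevent it. Replace $k_0$ in (1) by $K=r_1r_1^T+r_2r_2^T$. In the coordinates $K^{-1/2}x$, the law is again (1), now for a right triangle, so Theorem 1 gives convergence on every $\mathcal F(\mu,L)$. The rest positions are unchanged, and so (5) still holds.

### E. Accuracy and Higher Dimensions

The first bound in (5) is tight to within a factor of four for each triangle. This remains so if the circumcenter is replaced by any estimate computed from the final positions and readings.

**Proposition 1.** Fix a placement of the triangle, numbers $0<\mu\le L$, and any point $z_*$. There is a Gaussian in $\mathcal F(\mu,L)$ for which all three readings equal $1$, this placement is the only rest position, and
$$\|x^*-z_*\|\ge(\kappa-1)h/4 .$$

The proof is in the Appendix.

The law (1) also makes sense for $d+1$ robots in $\mathbb R^d$. The vectors $n_0,\dots,n_d$ are defined as before. The simplex has no obtuse dihedral angle exactly when $n_i^Tn_j\le0$ for all $i\ne j$.

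**Proposition 2.** For $d\ge2$, all runs on all fields satisfying Assumption 1, with arbitrary $\mu$ and $L$, are bounded if and only if the target simplex has no obtuse dihedral angle.

*Proof.* Sufficiency is the non-obtuse case of Lemma 3, whose proof does not use the dimension.

Conversely, label the vertices so that $n_0^Tn_1>0$. For small $\varepsilon>0$, the vector $z=n_1+\varepsilon\sum_{j\ge2}n_j$ satisfies $z^Tn_0>0$. Hence $Qn_0=z$ for some $Q\succ0$. Start in formation on the Gaussian with this matrix. For $j\ge1$,
$$\dot y_j=-f_0\Big(r_j^Tz+\sum_{l\ge1}e^{y_l}\,r_j^TQn_l\Big),\qquad r_j^Tz>0 .$$
For large $M$, all these derivatives are negative on the set $\{y_1,\dots,y_d\le-M\}$. This closed set is forward invariant, and it is nonempty because $x\mapsto(y_j)$ is an affine bijection. A bounded run in it would have $\dot y_1\le-c<0$ for all time, which is impossible. ∎

## IV. Examples

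The examples follow from the formulas above and use no simulation.

For an isotropic Gaussian, such as the first test field of [1], $\kappa=1$. Every run of every triangle then converges, and the circumcenter ends exactly at the source. The final error of the lead robot is exactly $h$.

For an anisotropic Gaussian, $\sqrt\kappa$ is the axis ratio of the level ellipses when $\mu,L$ are the eigenvalues of $Q$. The largest ratio that a triangle tolerates in every orientation is $\sqrt{\kappa^*(\theta)}$:

| Largest angle $\theta$ | $\le90^\circ$ | $100^\circ$ | $120^\circ$ | $135^\circ$ | $150^\circ$ | $170^\circ$ |
|---|---|---|---|---|---|---|
| Largest safe axis ratio | unlimited | 11.43 | 3.73 | 2.41 | 1.73 | 1.19 |

Escape can begin at the source itself. Take
$$f(a,b)=e^{-2a^2+6ab-8b^2},\qquad r_1=(1,0),\qquad r_2=(-1,1).$$
Here $\theta=135^\circ$, and the axis ratio is about $3.5$. We have $n_1=(1,1)$, $n_2=(0,1)$ and $Qr_1=(4,-6)$, so $a_{11}=-2$ and $a_{12}=-6$. By (6), every run that starts in formation with $f_1/f_0>4$ escapes.

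Place the robots at $(-1,0)$, $(0,0)$ and $(-2,1)$. Robot 1 is then exactly on the source. Since $f_1/f_0=e^2>4$, all three robots leave for infinity. Shrinking the triangle moves the half-plane $\{f_1/f_0>4\}$ farther out but does not remove it.

## V. Conclusion

On the classes $\mathcal F(\mu,L)$, the three-robot law with scalar gains converges globally exactly when the triangle is non-obtuse or $\kappa\le\kappa^*(\theta)$. Beyond this threshold no global error bound exists, even for Gaussians. Within it, the worst-case error of the circumcenter lies between $(\kappa-1)h/4$ and $(\kappa-1)h$.

We have not determined the threshold for obtuse simplices in dimension three or more, where Proposition 2 concerns only boundedness. Fields that are not log-concave, including the second test field of [1], are also outside our results.

## Appendix

### A. Far-Field Limits of a Run

Assume the hypotheses of Lemma 3 and put $x^*=0$. This subsection is valid in any dimension. For a non-obtuse simplex, $\mathcal K$ consists of all $H$ with $\mu I\preceq H\preceq LI$.

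Let $w_i=f_i/\sum_jf_j$, and introduce the clock $\tau(t)=\int_0^t\sum_jf_j\,dt$. Regard $x$ as a function of $\tau$, extended by $x(0)$ for $\tau<0$. Given times $t_m$ with $\rho_m=\|x(t_m)\|\to\infty$, define
$$q_m(\xi)=\frac{q(\rho_m\xi)}{\rho_m^2},\qquad \xi_m(s)=\frac{x(\tau(t_m)+\rho_ms)}{\rho_m},\quad s\le0 .$$

**Lemma 5.** Along a subsequence, $q_m\to\bar q$ in $C^1_{\rm loc}$ and $\xi_m\to\xi$ locally uniformly. The curve $\xi$ is Lipschitz and $\|\xi(0)\|=1$. Put $p=\nabla\bar q(\xi)$, which vanishes only where $\xi=0$. Let $J(s)$ be the set of indices minimizing $r_i^Tp(s)$. For almost every $s$ with $\xi(s)\ne0$, the following hold.

(a) $v:=\xi'=\sum_{i\in J}\bar w_in_i$ for a probability vector $\bar w$. If $w_0\ge c>0$ along the run, then $0\in J$ and $\bar w_0\ge c$.

(b) $p'=Hv$ for some $H\in\mathcal K$, and $v^Tp'\ge\mu\|v\|^2>0$.

(c) $r_i^Tp'$ has the same value for all $i\in J$.

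*Proof.* The gradients $\nabla q_m$ are $L$-Lipschitz and vanish at $0$. Outside the range where $x$ was extended, (3) and the integrability of $e$ give
$$\xi_m(s_2)-\xi_m(s_1)=\int_{s_1}^{s_2}\sum_iw_in_i\,ds+O(1/\rho_m).\tag{7}$$
The Arzelà–Ascoli theorem gives the limits. Since $\mathcal K$ is convex and compact, we also have
$$\nabla\bar q(z)-\nabla\bar q(z')\in\mathcal K(z-z')\quad\text{for all }z,z'.\tag{8}$$

Fix $s$ with $\xi(s)\ne0$. On the extended range $\xi_m=x(0)/\rho_m\to0$, so (7) applies near $s$ for large $m$. Let $i\in J(s)$ and $j\notin J(s)$. Uniformly in a neighborhood of $s$, Taylor's formula gives
$$w_j\le f_j/f_i=\exp\big(-\rho_m(r_j-r_i)^T\nabla q_m(\xi_m)+O(1)\big)\to0 .$$
Thus the difference quotients of $\xi$ at $s$ lie in the compact convex set described in (a). This proves (a).

Since $p\neq0$, the set $J$ omits at least one index. The vectors $n_i$, $i\in J$, are then linearly independent, so $v\ne0$. Now (b) follows from (8). Finally, two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, which proves (c). ∎

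### B. Proof of Lemma 3

Suppose that $x$ is unbounded. Apply Lemma 5 with $t_m$ the first time at which $q(x(t))=m$. Then $\bar q(\xi(s))\le\bar q(\xi(0))$ for $s\le0$. Since $(\bar q\circ\xi)'=p^Tv$, we obtain a contradiction once we show that
$$p^Tv<0\quad\text{for almost every $s$ with }\xi(s)\ne0.\tag{9}$$

**Non-obtuse case.** We have $\sum_jn_j=0$, so
$$p=\sum_{j\notin J}c_jn_j,\qquad c_j=r_j^Tp-\min_ir_i^Tp>0 .$$
By (c), $p'$ is also a linear combination of the $n_j$ with $j\notin J$. By (a) and non-obtuseness, $n_j^Tv\le0$ for these $j$. They cannot all be zero, because $v^Tp'>0$. This proves (9).

**Obtuse case.** Here $r_1^Tr_2<0$ and $n_1^Tn_2>0$. We first show that $Y=\max(y_1,y_2)$ is bounded above along the run.

*Step 1: $Y$ can grow only when both $y_i$ are nonnegative.* Put $M=\max_i\|r_i\|^2/|r_1^Tr_2|$. For $H\in\mathcal K$, (2) gives $a_{12}\le Ma_{11}$. If $u_1\ge M$ and $u_2\le0$, then
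$$a_{11}u_1+a_{12}u_2\ge a_{11}(u_1-M|u_2|)\ge0 .$$
The same holds with the indices exchanged. By (4), the function
$$\tilde Y(t)=Y(t)-L\max_i\|r_i\|\int_0^t\|e\|$$
is therefore nonincreasing near any time at which $Y>\log(1+M)$ and $\min(y_1,y_2)<0$.

*Step 2: $Y$ is bounded above.* Suppose not, and let $t_m$ now be the first time at which $\tilde Y=m$. Then $Y(t)\le Y(t_m)$ for $t\le t_m$, and $\|x(t_m)\|\to\infty$. By Step 1, both $y_i(t_m)\ge0$ for large $m$.

Apply Lemma 5 to these times. Since $y_i=-r_i^T\nabla q(x)+O(1)$, the rescaled functions $y_i/\rho_m$ converge to $\eta_i=-r_i^Tp$. Put $\bar Y=\max(\eta_1,\eta_2)$. Both $\eta_i(0)$ are nonnegative and $p(0)\ne0$, so
$$\bar Y(0)>0,\qquad \bar Y(s)\le\bar Y(0)\quad(s\le0).\tag{10}$$
Where $\bar Y>0$ we have $\xi\neq0$ and $0\notin J$. Almost everywhere on this set, one of the following holds.

- $J=\{i\}$ with $i\in\{1,2\}$. Then $v=n_i$ and $\bar Y'=-a_{ii}(H)\le0$.
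- $J=\{1,2\}$. Then $p'=-\bar Y'(n_1+n_2)$ by (c). Since $v^T(n_1+n_2)>0$, (b) gives $\bar Y'<0$.

Thus $\bar Y$ is nonincreasing wherever it is positive. By (10), it is constant on $(-\infty,0]$, and the first alternative holds almost everywhere.

If $J=\{1\}$, then $\eta_1'=0$ and $p'=-\eta_2'n_2$. By (b),
$$-\eta_2'\,n_1^Tn_2\ge\mu\|n_1\|^2 .$$
The case $J=\{2\}$ is symmetric. Hence $(\eta_1+\eta_2)'$ is bounded above by a negative constant almost everywhere. It follows that $\eta_1+\eta_2\to+\infty$ as $s\to-\infty$, contradicting (10).

*Step 3: proof of (9).* By Step 2, $w_0=(1+e^{y_1}+e^{y_2})^{-1}\ge c>0$ along the run. Return to the limit curve chosen at the start of the proof. By (a), $0\in J$ and $\bar w_0\ge c$.

If $J=\{0\}$, then $p$ is a positive combination of $n_1,n_2$, and $v=-n_1-n_2$. So $p^Tv<0$.

If $J=\{0,1\}$, then $p$ is a positive multiple of $n_2$. By (c), $Hv=p'=\alpha n_2$ for some scalar $\alpha$. The numbers $r_i^TH^{-1}n_j$ are the entries of the inverse of $(a_{ij}(H))$. Therefore
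$$0>-\bar w_0=r_2^Tv=\alpha\,r_2^TH^{-1}n_2=\alpha\,\frac{a_{11}(H)}{\det H}.$$
Compatibility gives $a_{11}(H)\geq0$, so $\alpha<0$. Since $\alpha\,n_2^Tv=v^Tp'>0$, we get $n_2^Tv<0$ and hence $p^Tv<0$. The case $J=\{0,2\}$ is symmetric. ∎

### C. Proof of Lemma 4

Let $D$ be a closed disk containing the trajectory, and let $\operatorname{div}(\beta g)\le-\delta<0$ on $D$. For a closed piecewise $C^1$ curve $\Gamma$ in $D$ with winding number function $W$,
$$\delta\int_{\mathbb R^2}|W|\ \le\ \oint_\Gamma\beta\,|\det(g,d\Gamma)|.\tag{11}$$
For a simple polygon, this follows from the divergence theorem. Any closed polygon, subdivided at its self-intersections, splits into simple polygons and segments traversed in both directions. Winding numbers add, so (11) holds for all polygons. Inscribed polygons and Fatou's lemma give the general case.

Let $\Omega$ be the limit set of $x(t)$. It is compact and connected.

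*Step 1: $g$ vanishes on $\Omega$.* Suppose that $z\in\Omega$ and $g(z)\ne0$. Use orthonormal coordinates $(a,b)$ centered at $z$, with $g(z)$ along the positive $a$-axis. In a small square $[-\rho,\rho]^2$ and at late times, $\dot a\ge c>0$ and $|\dot b|\le\dot a/4$. The trajectory therefore crosses the square infinitely often, meeting $\{a=0\}$ at points that tend to $z$.

Take such meeting times $t_1<t_2$ from different crossings, with $|b(t_1)|<\rho/4$. Close the arc $x([t_1,t_2])$ by a segment in $\{a=0\}$. For $0<a<\rho$, this curve crosses $\{a\}\times[-\rho,\rho]$ only from left to right, and at least once with $|b|<\rho/2$. So $W$ is monotone along that segment and jumps in its middle half. It is nonzero on the whole top quarter or the whole bottom quarter. Hence $\int|W|\ge\rho^2/2$.

On the trajectory, $\det(g,\dot x)=\det(g,e)$. The right side of (11) is thus at most a constant times
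$$\int_{t_1}^\infty\|e\|+\|x(t_2)-x(t_1)\|.$$
This can be made arbitrarily small, a contradiction.

*Step 2: $\Omega$ is one point.* Write $g=(g_a,g_b)$. On $\Omega$ we have $g=0$, and so $\operatorname{div}g<0$. Near a point of $\Omega$ we may assume $\partial_ag_a<0$, after exchanging the coordinates if necessary. The set $\{g_a=0\}$ is then locally a $C^1$ graph $a=\varphi(b)$.

If the continuum $\Omega$ has more than one point, it contains an arc of this graph. Let $z$ be an interior point of the arc. Both components of $g$ vanish on the graph near $z$, so each is $a-\varphi(b)$ times a continuous function. The factor for $g_a$ is nonzero. Hence $g=g_a\cdot(1,\sigma)$ near $z$, with $\sigma$ continuous. At $z$ we have $\nabla g_b=\sigma\nabla g_a$, and therefore
$$\nabla g_a\cdot(1,\sigma)=\operatorname{div}g<0 .$$

While $x$ stays in a small neighborhood $U$ of $z$, the function $u=g_a(x(t))$ satisfies
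$$\dot u=-\lambda(t)u+O(\|e\|),\qquad \lambda(t)\ge c>0 .$$
Also $\|\dot x\|\le C|u|+\|e\|$ there. The distance traveled from a time $t_1$ until leaving $U$ is consequently at most
$$C'\Big(|u(t_1)|+\int_{t_1}^\infty\|e\|\Big).$$
Choosing $t_1$ late with $x(t_1)$ close to $z$ makes this arbitrarily small. Thus $x(t)\to z$, and $\Omega$ is a single point after all. ∎

### D. Proof of Proposition 1

The case $\kappa=1$ is immediate, so let $\varepsilon=(\kappa-1)/(\kappa+1)>0$. Identify the plane with $\mathbb C$ and scale so that the circumcircle is the unit circle. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the vertices. Then $|\sigma_3|=1$, and each vertex satisfies
$$z^2=\sigma_1z-\sigma_2+\sigma_3\bar z .$$

For $|w|=\varepsilon$, consider
$$q_w(z)=|z-\zeta|^2+\operatorname{Re}\big(\bar w(z-\zeta)^2\big).$$
Its minimizer is $\zeta$, and its Hessian has eigenvalues $2(1\pm\varepsilon)$, whose ratio is $\kappa$. At the vertices,
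$$q_w(z)=\text{const}+\operatorname{Re}\Big[\bar z\,\big(w\bar\sigma_1+\bar w\sigma_3-2\zeta-2w\bar\zeta\big)\Big].$$
The three values therefore agree when
$$\zeta=\zeta(w)=\frac{\bar w\sigma_3-\varepsilon^2\sigma_1+w\bar\sigma_1-w^2\bar\sigma_3}{2(1-\varepsilon^2)} .$$

Let $w$ range over the three roots of $w^3=-\varepsilon^3\sigma_3^2$. Both $w$ and $w^2$ have mean zero, so the mean of $w(\zeta(w)-z_*)$ is
$$\frac{\sigma_3(\varepsilon^2+\varepsilon^3)}{2(1-\varepsilon^2)}=\frac{\sigma_3\,\varepsilon^2}{2(1-\varepsilon)} .$$
For at least one root,
$$|\zeta(w)-z_*|\ \ge\ \frac{\varepsilon}{2(1-\varepsilon)}=\frac{\kappa-1}4 .$$

Undo the scaling, multiply $q_w$ by a constant so that its Hessian has eigenvalues $\mu$ and $L$, and subtract its value at the vertices. This gives the required Gaussian. Its rest position is unique because $x\mapsto(y_1,y_2)$ is an affine bijection. ∎
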